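# The Exact Locality Gap of Local Search for the Maximum $k$-Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum $k$-cover problem asks for $w$ sets, from a collection of sets of size at most $k$, that cover as many elements as possible. We study pure local search, which exchanges up to $t$ sets whenever this increases the coverage. For every $k\ge2$, we prove that its worst-case ratio tends, as the constant $t$ grows, to exactly
$$2-\frac1{\lfloor k/2\rfloor+1}-\frac1{\lceil k/2\rceil+1}.$$
For weighted elements, the limit is exactly $2-\frac2{k-1}$ when $k\ge5$, and we bound it for $k=3,4$. In particular, pure local search approximates maximum 3-cover within $7/6+\epsilon$, and its weighted version within $25/21+\epsilon$. Both ratios are below the $6/5$ that Caragiannis and Monaco obtained for unit weights. The proofs rest on a dual certificate for local optimality, which consists of a price for the budget and a three-way split of the elements.

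## 1 Introduction

An instance of *maximum $k$-cover* consists of a ground set $V$, a collection $\mathcal S$ of subsets of $V$ of size at most $k$, and a positive integer $w$. A solution is a list of $w$ sets of $\mathcal S$, with repetitions allowed. Its *benefit*, which is to be maximized, is the number of elements it covers. In the *weighted* problem, each element $e$ has a weight $\omega(e)\ge0$ and the benefit is the covered weight. The problem models the allocation of $w$ identical resources, each of which can be shared by a small group of compatible users.

When the set size is unrestricted, the greedy ratio $\frac e{e-1}$ is best possible unless P = NP [8]. For sets of size at most $k$, the greedy algorithm obtains at least a $1-(1-1/k)^k$ fraction of the optimum [2]. Caragiannis [4] analyzed algorithms that pack sets in order of decreasing size. The case $k=2$ reduces to matching, and the case $k=3$ is APX-hard. For the latter, Caragiannis and Monaco [5] gave a $6/5$-approximation algorithm with unit weights, which is the best published ratio we know of.

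Their algorithm combines set packing, matching, and two special local moves. They chose this design because pure local search appeared difficult to analyze. This left open how well the most direct approach works, for $k=3$ or for any larger $k$.

A *$t$-swap* replaces at most $t$ sets of a solution by equally many sets. A solution is *$t$-optimal* if no $t$-swap increases its benefit. Let $\gamma(k,t)$ be the supremum, over instances with unit weights, of the ratio between the optimal benefit and that of a $t$-optimal solution. Define $\Gamma(k,t)$ in the same way for weighted instances. Both are nonincreasing in $t$, and we call their limits the *locality gaps*.

For $k$-set packing, the corresponding limits are classical. They are $k/2$ with unit weights (Hurkens and Schrijver [11]) and $k-1$ with weighted sets (Arkin and Hassin [1]). For general monotone submodular functions under a cardinality constraint, the limit is 2 [13]. Local search is known to do better for coverage if the objective is modified [9] or the instance has a planar structure [6]. We determine what a bound on the set size alone gives.

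| $k$ | 3 | 4 | 5 | 6 | every $k\ge5$ |
|---|---|---|---|---|---|
| unit weights | $7/6$ | $4/3$ | $17/12$ | $3/2$ | $2-\tau_k$ |
| arbitrary weights | in $[\frac76,\frac{25}{21}]$ | in $[\frac43,\frac{37}{27}]$ | $3/2$ | $8/5$ | $2-\frac2{k-1}$ |

Here and throughout the paper,
$$\tau_k=\frac1{\lfloor k/2\rfloor+1}+\frac1{\lceil k/2\rceil+1}.$$
Thus, for $k=3$ and a large constant $t$, every $t$-optimal solution beats the ratio $6/5$, even with weights. For $k\ge8$, no constant $t$ guarantees even the greedy ratio $\frac e{e-1}$. We do not determine the weighted gaps for $k=3,4$ exactly. Our lower bounds concern constant $t$ and a worst-case starting solution. They do not address swaps of growing size, such as those used for set packing in [7].

There are two obstacles to the analysis. The budget couples distant parts of the instance, and the useful swaps have too many shapes to enumerate. We deal with the first by showing that a local optimum determines a price per set, valid outside a bounded number of exceptional sets. We deal with the second by splitting each element shared with the optimal solution into three parts, so that local optimality yields one inequality per set.

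Some ingredients are borrowed. Pricing a cardinality constraint is familiar from Lagrangian relaxation [12]. The split comes from the max-product recursion on computation trees [14], combined with Baker's layering [3]. Graphs of large girth are a standard source of bad local optima, as in [11].

Section 2 gives the lower bounds, Section 3 describes the algorithm, and Section 4 contains the main results and their proofs.

## 2 Limitations of Local Search

One construction gives all our lower bounds.

**Theorem 1.** *For every $t\ge1$, we have $\gamma(k,t)\ge2-\tau_k$ for $k\ge2$, and $\Gamma(k,t)\ge2-\frac2{k-1}$ for $k\ge3$.*

*Proof.* Let $2\le d\le d'$. Take a finite bipartite graph $(X,Y,E)$ of girth greater than $2t$, in which the nodes of $Y$ have degree $d$ and those of $X$ have degree $d'$. Such graphs exist for all these parameters [10]. Each edge is an element of weight 1, and there are three kinds of sets.

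- Each $y\in Y$ gives the set of its edges.
- Each $x\in X$ gives the set of its edges together with private elements of total weight $d-2$.
- There are $|Y|-|X|$ *fillers*, each consisting of private elements of total weight $d-1$.

Let $w=|Y|$. The solution $Y$ has benefit $|E|$. The solution formed by $X$ and the fillers has benefit
$$|E|+(d-2)\frac{|E|}{d'}+(d-1)\Big(\frac{|E|}d-\frac{|E|}{d'}\Big)=\Big(2-\frac1d-\frac1{d'}\Big)|E|.$$

Consider a $t$-swap from $Y$ that loses $h\le t$ sets of $Y$ and gains $i$ sets of $X$ and $i'$ fillers, where $i+i'\le h$. The $h+i\le2t$ nodes involved induce a forest. So at most $h+i$ of the $dh$ released edges are covered again, and the benefit changes by at most
$$(h+i)+(d-2)i+(d-1)i'-dh=(d-1)(i+i'-h)\le0.$$
Hence $Y$ is $t$-optimal.

For the first bound, take $d=\lfloor k/2\rfloor+1$, $d'=\lceil k/2\rceil+1$, and private elements of weight 1. For the second, take $d=d'=k-1$ and give each $x$ a single private element. In both cases all sets have size at most $k$. □

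The estimate on the number of edges says that each node of a swap pays for at most one edge. The analysis will recover a fractional version of this property in an arbitrary local optimum.

## 3 The Algorithm

The algorithm has a constant parameter $t$. For weighted instances it also has a constant parameter $\eta\in(0,1)$. We may assume that $w\le|\mathcal S|$, that every element lies in some set, and that the largest weight $W$ is positive.

**A.** If the instance is weighted, round each weight down to a multiple of $\eta W/|V|$.

**B.** Choose any $w$ sets.

**C.** While some $t$-swap increases the benefit, perform it.

For fixed $t$, all $t$-swaps can be examined in polynomial time. Step C performs at most $|V|$ swaps with unit weights and at most $|V|^2/\eta$ swaps with rounded weights. Rounding reduces the optimum by at most $\eta W$, and the optimum is at least $W$. So the algorithm runs in polynomial time, with ratio at most $\gamma(k,t)$ for unit weights and at most $\Gamma(k,t)/(1-\eta)$ in general.

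## 4 Analysis of the Algorithm

We prove the following bounds. The constants in the $O$-notation depend only on $k$.

**Theorem 2.** *For every $k\ge2$, we have $2-\tau_k\le\gamma(k,t)\le2-\tau_k+O(1/\log t)$.*

**Theorem 3.** *For every $k\ge5$,*
$$2-\frac2{k-1}\le\Gamma(k,t)\le2-\frac2{k-1}+O(1/\log t).$$
*Moreover, $\Gamma(3,t)\le\frac{25}{21}+O(1/\log t)$ and $\Gamma(4,t)\le\frac{37}{27}+O(1/\log t)$.*

**Corollary 1.** *For every fixed $\epsilon>0$, pure local search gives a deterministic polynomial-time $(7/6+\epsilon)$-approximation algorithm for maximum 3-cover, and a $(25/21+\epsilon)$-approximation algorithm for its weighted version.*

The lower bounds are those of Theorem 1. For the upper bounds, Section 4.1 finds the price and Section 4.2 constructs the split. Both allow arbitrary weights. Sections 4.3 and 4.4 then prove Theorems 2 and 3, respectively.

Assume that $t\ge k^4$, and put
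$$D=\lfloor\tfrac14\log_kt\rfloor,\qquad s=k^D.$$
Then $D\ge1$ and $s^2\le\sqrt t\le t/4$. If $w\le t$, every $t$-optimal solution is optimal, so we also assume that $w>t$.

### 4.1 A Price for the Budget

Let $Y$ index the $w$ sets of a $t$-optimal solution, of benefit $B$. Let $X$ index the $w$ sets of an optimal solution, of benefit $\mathrm{OPT}$. In each solution separately, assign every covered element to one set containing it, which we call its *owner*.

Define a bipartite multigraph $G=(X,Y,E)$ in which each element covered by both solutions is an edge between its two owners. All degrees are at most $k$. We use the following notation.

- $p_x$ is the weight of the elements owned by $x\in X$ and not covered by $Y$, and $P=\sum_xp_x$.
- $q_y$ is the weight of the elements owned by $y\in Y$ and not covered by $X$, and $Q=\sum_yq_y$.
- $n_y$ is the total weight owned by $y\in Y$.

Thus $\mathrm{OPT}=P+\omega(E)$ and $B=\sum_yn_y=Q+\omega(E)$.

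For $U\subseteq X\cup Y$, let $E(U)$ be the set of edges with both ends in $U$, and let
$$g(U)=\omega(E(U))+\sum_{x\in U\cap X}p_x-\sum_{y\in U\cap Y}n_y,\qquad \mathrm{bal}(U)=|U\cap X|-|U\cap Y|.$$
Replacing $U\cap Y$ by $U\cap X$ changes the benefit by at least $g(U)$. Hence
$$g(U)\le0\quad\text{whenever }\mathrm{bal}(U)=0\text{ and }|U|\le2t.\tag{1}$$
Taking $U=\{x,y\}$ gives $p_x\le n_y$ for all $x$ and $y$, and therefore
$$p_x\le B/w\quad\text{for all }x\in X.\tag{2}$$
Note also that $g(U\cup U')\ge g(U)+g(U')$ for disjoint $U$ and $U'$.

**Lemma 1.** *There are a set $Z$ of at most $2s^2$ nodes and a number $\lambda\in[0,2B/w]$ such that $g(U)\le\lambda\,\mathrm{bal}(U)$ for every set $U$ of at most $s$ nodes disjoint from $Z$.*

*Proof.* Call a set of at most $s$ nodes *positive* or *negative* according to the sign of its balance. Its *rate* is $g(U)/\mathrm{bal}(U)$. Select pairwise disjoint sets in $s$ rounds. In each round, among the unused nodes, select a positive set of maximum rate and then a negative set of minimum rate. Since $w>4s^2$, single nodes of both sides always remain available.

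Let $Z$ be the union of the selected sets, and let $\lambda$ be the maximum rate of a positive set disjoint from $Z$. The rate of $\{x\}$ is $p_x$, so $\lambda\ge0$. The claimed inequality holds for positive sets by definition, and for sets of balance zero by (1).

Suppose that it fails for a negative set, which then has rate less than $\lambda$. Every selected negative set has rate less than $\lambda$ as well, and so satisfies $g(U)>\lambda\,\mathrm{bal}(U)$. Every selected positive set satisfies $g(U)\ge\lambda\,\mathrm{bal}(U)$.

Some nonempty family of selected sets has total balance zero. To see this, start from the sum 0 and add balances one at a time, taking a new positive set when the sum is at most 0 and a new negative set otherwise. The sum stays in $\{-s+1,\dots,s\}$. Until a value repeats, at most $s$ sets of each kind are requested. So a value does repeat, and the sets added between its two occurrences form the required family.

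This family contains a negative set. Its union therefore has balance zero, at most $2s^2$ nodes, and $g>0$, which contradicts (1).

Finally, taking $U=\{y\}$ shows that $\lambda\le n_y$ for each $y\in Y\setminus Z$. There are at least $w/2$ such nodes, so $\lambda\le2B/w$. □

### 4.2 Splitting the Elements

Let $H=G-Z$. From now on, sums over $e\ni v$ range over the edges of $H$ at $v$.

**Lemma 2.** *The weight of each edge $e$ of $H$ can be written as $\omega(e)=a_e+b_e+r_e$, with $a_e,b_e,r_e\ge0$, so that*
$$\sum_{e\ni x}b_e+R_x\le\lambda-p_x\qquad\text{for all }x\in X\setminus Z,\tag{3}$$
$$\sum_{e\ni y}a_e+R_y\le\Big(1+\frac1D\Big)n_y-\lambda\qquad\text{for all }y\in Y\setminus Z.\tag{4}$$
*Here $R_v=\max_{e\ni v}r_e$, and $R_v=0$ if $v$ is isolated.*

We call $a_e$ and $b_e$ the *shares* of the two ends of $e$, and $r_e$ its *rest*. A node pays for all of its own shares but only for its largest rest.

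*Proof.* Put $c(x)=\lambda-p_x$ and $c(y)=n_y-\lambda$. By Lemma 1, $\omega(E(U))\le c(U)$ for every set $U$ of at most $s$ nodes of $H$.

An *unfolding* is a finite tree $T$ whose nodes and edges are labeled as copies of nodes and edges of $H$. A copy of an edge $uv$ must join a copy of $u$ to a copy of $v$, and the edges at each node of $T$ must be copies of distinct edges. Let $\omega(T)$ and $c(T)$ be the total edge weight and node cost, counted with multiplicity. Put $\omega'=(1-1/D)\omega$, and define the *value* of $T$ as $\omega'(T)-c(T)$.

We first show that no unfolding has positive value. Suppose that $T$ has at most $s$ nodes. Let $N_v$ be the number of copies of $v$, and let $U_i=\{v:N_v\ge i\}$. An edge $uv$ has at most $\min\{N_u,N_v\}$ copies, and each $U_i$ has at most $s$ nodes. Hence
$$\omega(T)-c(T)\le\sum_{i\ge1}\big(\omega(E(U_i))-c(U_i)\big)\le0.$$
Now let $T$ be arbitrary. Root it, classify its edges by depth modulo $D$, and delete the lightest class. Each remaining component has at most $D$ levels, and so at most $k^D=s$ nodes. The deleted weight is at most $\omega(T)/D$. Summing the last inequality over the components gives $\omega'(T)\le c(T)$.

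For an edge $e=uv$, define
$$m(e,v)=\max\Big\{0,\ \omega'(e)+\sup_T\big(\omega'(T)-c(T)\big)\Big\},$$
where $T$ ranges over the unfoldings rooted at a copy of $u$ that have no copy of $e$ at the root. Then $0\le m(e,v)\le\omega'(e)$.

The branches at a root can be chosen independently. So the supremum of the values of all unfoldings rooted at a copy of $u$ is $-\delta_u$, where
$$\delta_u=c(u)-\sum_{f\ni u}m(f,u).$$
In particular, $\delta_u\ge0$. Forbidding $e$ at the root lowers the supremum by $m(e,u)$. Therefore
$$m(e,v)=\max\{0,\ \omega'(e)-m(e,u)-\delta_u\}.$$
Set $r_e=\omega'(e)-m(e,u)-m(e,v)$. The last identity gives
$$r_e=\min\{\omega'(e)-m(e,u),\ \delta_u\}\in[0,\delta_u].$$
This holds for either end $u$ of $e$. Hence $\sum_{e\ni u}m(e,u)+R_u\le c(u)$ at every node $u$.

For $e=xy$, take $b_e=m(e,x)$ and $a_e=m(e,y)+\omega(e)/D$. Then (3) is immediate, and (4) follows because $\sum_{e\ni y}\omega(e)\le n_y$. □

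### 4.3 The Case of Unit Weights

With unit weights, the right-hand sides of (3) and (4) are tied to the degrees. The next lemma exploits this.

**Lemma 3.** *Consider a bipartite multigraph with sides $X'$ and $Y'$ and edge set $E'$, and real numbers $\mu_X,\mu_Y$ with $\mu_X+\mu_Y\le k$. Suppose that each node $v$ has an integer $n_v$ with $\deg v\le n_v\le k$. Put $c_v=n_v-\mu_X$ on $X'$ and $c_v=n_v-\mu_Y$ on $Y'$. Suppose that each edge is split into two shares and a rest, nonnegative and of sum 1, and that the shares and the largest rest of each node $v$ add up to at most $c_v$. Then*
$$\sum_vc_v\ge\tau_k|E'|.$$

*Proof.* Consider a node of degree $j$. Write $c=c_v$, and let $\mu$ be the parameter of its side. We have $c\ge0$ and $c\ge j-\mu$. Over its edges, let $I$ be the sum of its own shares, $J$ the sum of its neighbors' shares, and $K$ the sum of the rests. For $j\ge1$,
$$I+J+K=j,\qquad I+K/j\le c.\tag{5}$$
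The inequalities claimed below are trivial for $j=0$. We distinguish two cases.

**Case 1: one side has $\mu\le1$.** Let $\theta=\frac12+\frac1k\le1$. We claim that $c\ge\theta I+K/2$ on this side. For $j\le2$, this follows from (5). For $j\ge3$, we have $\theta\le5/6$ and $c\ge j-1$. If $j=3$, then
$$\tfrac56I+\tfrac12K=\tfrac12(I+K/3)+\tfrac13(I+K)\le c/2+1\le c.$$
If $j\ge4$, then $\frac56I+\frac12K\le j/2+c/3\le c$, since $c\ge3j/4$.

On the other side, (5) gives $c\ge\theta I+K/k$. When we sum over all nodes, every share and every rest gets the coefficient $\theta$. So $\sum_vc_v\ge\theta|E'|$. Finally, $\theta\ge\tau_k$, because $\tau_k$ is the minimum of $1/d+1/d'$ over positive integers with $d+d'=k+2$.

**Case 2: both sides have $\mu>1$.** Since $c_v\ge0$, every $n_v$ is at least 2. Let $\sigma$ be the function on $[1,\infty)$ that equals $1/(i+1)$ at each integer $i$ and is linear in between. It is convex, decreasing, and at most $1/2$. We claim that every node satisfies
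$$j\,\sigma(\mu)+\frac{I-J}3\le c.\tag{6}$$

*Suppose that $j=1$.* If $c\ge1$, the left-hand side is at most $5/6$. If $c<1$, then $\mu\ge2-c$ gives $\sigma(\mu)\le1/3+c/6$, and (5) gives $I-J=2I+K-1\le2c-1$. The left-hand side is then at most $5c/6$.

*Suppose that $j\ge2$ and $c\le1$.* By (5), $I-J=2I+K-j\le j(c-1)$. Also,
$$\sigma(\mu)\le\sigma(j-c)=\frac cj+\frac{1-c}{j+1}\le\frac cj+\frac{1-c}3.$$
These two bounds give (6).

*Suppose that $j\ge2$ and $c>1$.* Eliminating $K$ from (5) gives $(j-1)I-J\le j(c-1)$, and hence $I-J\le j(c-1)/(j-1)$. So it suffices to show that $\sigma(\mu)\le L(c)$, where
$$L(c)=\frac cj-\frac{c-1}{3(j-1)}.$$
The function $L$ is affine and increasing, with
$$L(1)=\sigma(j-1),\qquad L(j-1)=\frac12+\frac{(j-2)(j-3)}{6j(j-1)}\ge\sigma(1).$$
If $c\le j-1$, convexity gives $\sigma(\mu)\le\sigma(j-c)\le L(c)$. Otherwise, $\sigma(\mu)\le1/2\le L(c)$. This proves (6).

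Now sum (6) over all nodes. Each share appears once in an $I$ and once in a $J$, so these terms cancel. By convexity and monotonicity,
$$\sum_vc_v\ge\big(\sigma(\mu_X)+\sigma(\mu_Y)\big)|E'|\ge2\sigma(k/2)|E'|=\tau_k|E'|.\qquad\square$$

*Proof of Theorem 2.* If $P=0$, then $B\ge\mathrm{OPT}$. Otherwise some $p_x$ is at least 1, and (2) gives $w\le B$. Put
$$n_x=k-p_x,\qquad\mu_X=k-\lambda,\qquad\mu_Y=\lambda-k/D.$$
Then $c_x=\lambda-p_x$ and $c_y=n_y-\lambda+k/D$. By Lemma 2, the graph $H$ satisfies the hypotheses of Lemma 3.

Define $c_v$ by the same formulas on $Z$. Since $\lambda\le n_y\le k$ for $y\notin Z$, these values are at least $-k$. The sum of $c_v$ over all nodes of $G$ is $B-P+kw/D$, and $H$ has at least $|E|-k|Z|$ edges. Hence
$$\tau_k(|E|-k|Z|)\le B-P+kw/D+k|Z|.$$
Using $\tau_k\le1$, $|E|\le B$, and $t<w\le B$, we obtain
$$\mathrm{OPT}=P+|E|\le B+(1-\tau_k)|E|+\frac{kw}D+2k|Z|\le\Big(2-\tau_k+\frac kD+\frac{4ks^2}t\Big)B.$$
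The last two terms in the parentheses are $O(1/\log t)$. □

### 4.4 The Case of Arbitrary Weights

With weights, we use a different link between degrees and uncovered elements: a node $x$ of degree $k$ has $p_x=0$. We will transfer an amount $F(b_e,r_e)$ along each edge.

**Definition 1.** *A number $\rho\in[0,1]$ is* admissible *if there are $M\in[0,2]$ and a nonnegative function $F$ such that the following hold for all $j\le k$ and all nonnegative $p,z,b_1,r_1,\dots,b_j,r_j$. Here $R=\max_ir_i$, and $R=0$ if $j=0$.*

*(i) If $p+\sum_ib_i+R\le1$, and $p=0$ in case $j=k$, then $p+\sum_iF(b_i,r_i)\le M$.*

*(ii) If $z+\sum_i(b_i+r_i)-R\ge1$, then $(1+\rho)z+\sum_i\big(F(b_i,r_i)+\rho(b_i+r_i)\big)\ge M$.*

**Lemma 4.** *If $\rho$ is admissible, then $\mathrm{OPT}\le(1+\rho+2/D+10ks^2/t)B$.*

*Proof.* Recall that $\mathrm{OPT}-B=P-Q$. By (2), the nodes of $Z$ contribute at most $|Z|B/w$ to $P$. If $\lambda=0$, then by (3) the other nodes contribute nothing, and we are done. Otherwise, scale all weights so that $\lambda=1$. Lemma 1 then gives $1\le2B/w$.

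Let $\Phi$ be the sum of $F(b_e,r_e)$ over the edges of $H$. By (3) and (i),
$$P-|Z|B/w+\Phi\le Mw.\tag{7}$$
At least $w-k|Z|$ nodes $y$ are neither in $Z$ nor adjacent to it. Each of them has $n_y=q_y+\sum_{e\ni y}(a_e+b_e+r_e)$. So (4) is the hypothesis of (ii) with $z=q_y+n_y/D$, and
$$\sum_{e\ni y}F(b_e,r_e)\ge M-\rho n_y-q_y-2n_y/D.$$
Summing over these nodes and using $F\ge0$, we get
$$\Phi\ge M(w-k|Z|)-\rho B-Q-2B/D.\tag{8}$$
Inequalities (7) and (8) give $P-Q\le\rho B+2B/D+(4k+1)|Z|B/w$. The lemma follows since $|Z|\le2s^2$ and $w>t$. □

To verify (ii), we use a finite set of points. For fixed $j$, a *corner* is a point of one of the following forms, with all other coordinates zero:

- $z=1$;
- $b_i=1$ for one index $i$;
- $r_i=1/(h-1)$ for exactly $h$ indices $i$, where $2\le h\le j$. We call this an *$h$-corner*.

**Lemma 5.** *A concave nondecreasing function that is at least $M$ at every corner is at least $M$ at every point satisfying the hypothesis of (ii).*

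*Proof.* Order the indices so that $r_1\ge\dots\ge r_j$, and put $r_{j+1}=0$. Combine the corners of the first two forms with coefficients $z$ and $b_i$, and the $h$-corner on the first $h$ indices with coefficient $(h-1)(r_h-r_{h+1})$. The result is coordinatewise at most the given point. The coefficients add up to $z+\sum_i(b_i+r_i)-R\ge1$. After dividing by this sum, we see that the given point dominates a convex combination of corners. □

**Lemma 6.** *The number $\frac{k-3}{k-1}$ is admissible for $k\ge5$, and $\frac{10}{27}$ is admissible for $k=4$.*

*Proof.* Let $\rho$ be the stated number. Take $M=\frac k{k-1}$ for $k\ge5$ and $M=\frac{32}{27}$ for $k=4$. In both cases $1\le M\le1+\rho$. Put $\kappa=M-\frac{k\rho}{k-1}$, which equals $\frac{2k}{(k-1)^2}$ and $\frac{56}{81}$, respectively. Let $F=\min\{F_1,F_2\}$, where
$$F_1(b,r)=b+\frac{r+M-1}{k-1},\qquad F_2(b,r)=\kappa\Big(b+\frac rk\Big)+\frac\rho{k-1}.$$

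Consider (i). If $j<k$, then $p+\sum_iF_1(b_i,r_i)\le p+\sum_ib_i+R+M-1\le M$. If $j=k$, then $\sum_iF_2(b_i,r_i)\le\kappa+\frac{k\rho}{k-1}=M$.

The left-hand side of the conclusion of (ii) is concave and nondecreasing, so Lemma 5 applies. At $z=1$, its value is at least $1+\rho\ge M$. At $b_i=1$, it is at least $M$, because $F_1(1,0)+\rho\ge1+\rho$ and $F_2(1,0)+\rho=M$. At an $h$-corner, it is at least $\min\{L_1(h),L_2(h)\}$, where
$$L_i(h)=hF_i\Big(0,\frac1{h-1}\Big)+\frac{\rho h}{h-1}.$$
For $k\ge5$, substitution gives
$$L_1(h)-M=\frac{(k-h)(k-h-1)}{(h-1)(k-1)^2},\qquad L_2(h)-L_1(h)=\frac h{(k-1)^2}\Big(k-4-\frac{k-3}{h-1}\Big).$$
The first expression is nonnegative for every integer $h\ge2$, and the second for $h\ge3$. Also, $L_2(2)=\frac{2k-4}{k-1}\ge M$.

For $k=4$, we have $81M=96$. For $h=2,3,4$, the values of $81L_1(h)$ are $124,\ 201/2,\ 96$, and those of $81L_2(h)$ are $108,\ 96,\ 296/3$. □

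**Lemma 7.** *The number $4/21$ is admissible for $k=3$.*

*Proof.* Take $\rho=4/21$ and $M=8/7$. Define $42F=\min\{f_1,\max\{f_0,f_2\}\}$, where
$$f_0=42b,\qquad f_1=42b+21r+3,\qquad f_2=24b+8r+8.$$
We multiply the conclusions of (i) and (ii) by 42, so that $M$ becomes 48.

Consider (i). If $j\le2$, bounding every term by $f_1$ gives a total of at most $42(p+\sum_ib_i+R)+6\le48$. Let $j=3$. If $f_0\ge f_2$ at some index, bound that term by $f_0$ and the other two by $f_1$, which gives the same estimate. Otherwise, bound all three terms by $f_2$, for a total of at most $24(\sum_ib_i+R)+24\le48$.

Consider (ii). The coefficient of $z$ is now 50. Adding $8(b+r)$ to $f_0,f_1,f_2$ gives
$$\varphi_0=50b+8r,\qquad\varphi_1=50b+29r+3,\qquad\varphi_2=32b+16r+8.$$
Fix a point satisfying the hypothesis. Call an index *ordinary* if its term equals $\varphi_1$ at this point, and *special* otherwise. The term of a special index equals $\max\{\varphi_0,\varphi_2\}$, so it is at least any convex combination of $\varphi_0$ and $\varphi_2$.

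We keep $\varphi_1$ for the ordinary indices and choose one such combination for the special ones. The resulting function is affine and nondecreasing, so by Lemma 5 it suffices to check it at the corners. It is at least 50 at $z=1$, and at least 53 at $b_i=1$ for ordinary $i$. The table gives the chosen combination and lower bounds at the remaining corners. A dash means that no such corner exists.

| special indices | combination | $b_i=1$, $i$ special | 2-corner | 3-corner |
|---|---|---|---|---|
| none | not needed | – | 64 | 52.5 |
| one, $j=1$ | $\varphi_0$ | 50 | – | – |
| one, $j=2$ | $(\varphi_0+\varphi_2)/2$ | $45+3$ | $16+32$ | – |
| one, $j=3$ | $(\varphi_0+3\varphi_2)/4$ | $42.5+6$ | $20+32$ | $13+35$ |
| at least two | $\varphi_2$ | $40+8$ | $24+24$ | $16+16+16$ |

Every bound is at least 48. □

*Proof of Theorem 3.* Apply Lemma 4 with the numbers given by Lemmas 6 and 7. Since $2/D+10ks^2/t=O(1/\log t)$, the upper bounds follow. □

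## References

1. E. M. Arkin and R. Hassin. On local search for weighted $k$-set packing. *Mathematics of Operations Research*, 23(3), pp. 640-648, 1998.
2. A. Badanidiyuru, R. Kleinberg, and H. Lee. Approximating low-dimensional coverage problems. In *Proceedings of SoCG '12*, 2012. arXiv:1112.0689.
3. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), pp. 153-180, 1994.
4. I. Caragiannis. Wavelength management in WDM rings to maximize the number of connections. In *Proceedings of STACS '07*, LNCS 4393, Springer, pp. 61-72, 2007.
5. I. Caragiannis and G. Monaco. A 6/5-approximation algorithm for the maximum 3-cover problem. In *Proceedings of MFCS '08*, LNCS 5162, Springer, 2008.
6. S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In *Proceedings of ESA '18*, 2018.
7. M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *Proceedings of FOCS '13*, pp. 509-518, 2013.
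8. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), pp. 634-652, 1998.
9. Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. In *Proceedings of STACS '12*, pp. 601-612, 2012.
10. Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, and A. J. Woldar. Graphs of prescribed girth and bi-degree. *Journal of Combinatorial Theory, Series B*, 64(2), pp. 228-239, 1995.
11. C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics*, 2(1), pp. 68-72, 1989.
12. K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), pp. 274-296, 2001.
13. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, pp. 265-294, 1978.
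14. Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Transactions on Information Theory*, 47(2), pp. 736-744, 2001.
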